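\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\BE}{\texttt{BayesElim}}
\newcommand{\BEtwo}{\texttt{BayesElim2}}

\title{A Short Proof of the Error Bound for Bayesian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian fixed-budget best-arm identification, the arm means are drawn from a known prior and an agent has $n$ observations to find the largest one. Atsidakou, Katariya, Sanghavi, and Kveton proved a prior-dependent $O(1/\sqrt{n})$ bound on the error probability of their elimination algorithm, \BE{}. We give a short proof of this bound. The posterior probability that two arms are ranked wrongly is at most a multiple of the posterior density of a tie between them, and posterior densities average to the prior density. This applies despite adaptive sampling, because two arms have no influence on the allocation while both survive. The proof improves the constant, accounts for rounding, and also covers the variant of \BE{} that keeps its observations between rounds.
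\end{abstract}

\section{Introduction}

In \emph{fixed-budget best-arm identification (BAI)}, an agent spends $n$ observations on $K$ arms and then names the arm that it believes to have the highest mean \citep{audibert10}. A standard method is sequential halving \citep{karnin13}, which repeatedly drops the worse half of the arms. \citet{atsidakou22} introduced a version for Gaussian priors, \BE{}, that ranks the arms by their posterior means. Their main theorem bounds its error probability, averaged over the prior. The bound decays as $1/\sqrt{n}$ and improves as the prior separates the arms.

Their proof bounds the error on each fixed instance, with the prior acting as a bias, and then integrates the result over instances. \citet{hennig26} use the same strategy for a related algorithm. \citet{nguyen25} gave a fully Bayesian analysis with bounds of the same form, but it requires sample sizes that are fixed in advance. It does not cover \BE{}, whose sample sizes depend on which arms survive. We know of no proof of the theorem besides the original one.

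This paper makes two contributions. First, we prove the theorem from two observations. One is that a Gaussian tail bound on the posterior error is itself a posterior density, up to a constant, so its expectation can be read off the prior. The other is that the sample sizes of two surviving arms are determined by the remaining arms. Second, we show that the same proof removes the leading $\log_2 K$ factor and applies to \BEtwo{}. This variant reuses its observations, and \citet{atsidakou22} evaluated it without a guarantee.

Several ingredients have precedents. The closest is the work of \citet{nguyen25}, from which we take the idea of bounding the error under the posterior. Up to a constant, our Lemma~\ref{lem:fixed} is the two-armed case of their bound, so only its short derivation is at issue here. The prior density of a tie appears as a hardness parameter in \citet{jang24} and \citet{huang26}. The ratio of the posterior and prior densities at a point is the classical Savage--Dickey ratio \citep{dickey71}, and we use that it has mean one. Lemma~\ref{lem:adaptive} adapts the familiar leave-one-out method. \citet{russo26} also reduce an elimination algorithm to two-armed runs, in a fixed-confidence setting where the arms are compared at predetermined sample sizes.

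\section{Problem Setting}

There are $K\geq 2$ arms with independent means $\mu_k\sim\cN(\nu_k,\s_0^2)$. We write $H$ for this prior on $\bmu=(\mu_1,\dots,\mu_K)$. Given $\bmu$, all rewards are independent, and those of arm $k$ have law $\cN(\mu_k,\s_k^2)$. The parameters $\nu_k$, $\s_0>0$, and $\s_k>0$ are known. The best arm $i_*=\arg\max_k\mu_k$ is almost surely unique. A policy takes at most $n$ samples and outputs an arm $J$. Its \emph{expected probability of misidentification} is
\[
  \mathbb{E}_H\left[\prob{J\neq i_*\mid\bmu}\right]=\prob{J\neq i_*},
\]
where $\mathbb{P}$ is the joint law of the means and the rewards.

\paragraph{Notation.} As is customary \citep{lattimore20}, we draw all rewards in advance. The $t$-th pull of arm $k$ in round $r$ returns $X_{k,r,t}$. We let $D_k=(\mu_k,(X_{k,r,t})_{r,t})$ collect the randomness of arm $k$, so that $D_1,\dots,D_K$ are independent. We also set
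\[
  R=\lceil\log_2K\rceil,\qquad
  \rho=\sqrt{\frac{R\sum_{k\in[K]}\s_k^2}{n\s_0^2+R\sum_{k\in[K]}\s_k^2}},\qquad
  w_{ij}=\exp\left(-\frac{(\nu_i-\nu_j)^2}{4\s_0^2}\right).
\]

\section{Bayesian Elimination}\label{sec:algorithm}

Given $m$ samples of arm $k$ with sum $Y$, the posterior of $\mu_k$ is $\cN(\bar\mu_k,\bar\s_k^2)$, where
\[
  \bar\s_k^2=\left(\frac{1}{\s_0^2}+\frac{m}{\s_k^2}\right)^{-1},\qquad
  \bar\mu_k=\bar\s_k^2\left(\frac{\nu_k}{\s_0^2}+\frac{Y}{\s_k^2}\right).
\]
\BE{} starts with the active set $S_1=[K]$ and does the following in rounds $r=1,\dots,R$.
\begin{enumerate}
  \item Pull each arm $k\in S_r$ exactly $\lfloor n_k(S_r)\rfloor$ times, where
  $\displaystyle n_k(S)=\frac{n}{R}\,\frac{\s_k^2}{\sum_{\ell\in S}\s_\ell^2}$.
  \item Rank the arms of $S_r$ by their posterior means $\bar\mu_k$, computed from the samples of this round. Break ties by index.
  \item Let $S_{r+1}$ consist of the $\lceil|S_r|/2\rceil=\lceil K/2^r\rceil$ highest-ranked arms.
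\end{enumerate}
The output $J$ is the only arm of $S_{R+1}$.

\citet{atsidakou22} ignore rounding in their analysis, treating the allocations and $\log_2K$ as integers. We assume only that $n_k([K])\geq1$ for all $k$, so that every active arm is pulled. Their convention implies this, and without it the bound can fail (Appendix~\ref{app:rounding}).

The budget enters our proof through a single inequality. For any active set $S$ and any $k\in S$, the ratio $n_k(S)/\s_k^2$ is at least $n/(R\sum_{\ell\in[K]}\s_\ell^2)$. Since $\lfloor x\rfloor\geq x/2$ for $x\geq1$, the posterior variance satisfies
\begin{equation}\label{eq:variance}
  \bar\s_k^2\leq\eps^2\s_0^2,\qquad\text{where }
  \eps=\begin{cases}\rho&\text{if rounding is ignored,}\\ \sqrt2\,\rho&\text{otherwise.}\end{cases}
\end{equation}

\section{Analysis}

The inequality below is Theorem 1 of \citet{atsidakou22}.

\begin{theorem}\label{thm:main}
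\BE{} satisfies
\[
  \mathbb{E}_H\left[\prob{J\neq i_*\mid\bmu}\right]\leq
  2\log_2K\,\sqrt{\frac{R\sum_{k\in[K]}\s_k^2}{n\s_0^2+R\sum_{k\in[K]}\s_k^2}}\,
  \sum_{i\in[K]}\sum_{j>i}\exp\left(-\frac{(\nu_i-\nu_j)^2}{4\s_0^2}\right).
\]
Moreover, $2\log_2K$ can be replaced by $R/\sqrt2$, and by $R/2$ if rounding is ignored.
\end{theorem}

\noindent The proof gives a meaning to the factors of this bound.

\textbf{Dependence on $n$.} The square root is $\rho$. By \eqref{eq:variance}, it measures the width of the posterior relative to the prior.

\textbf{Dependence on the prior.} The exponential is $w_{ij}$. Up to normalization, it is the prior density of $\mu_i-\mu_j$ at zero.

\subsection{Comparison with the Original Analysis}

The original proof has three main steps. It first bounds a pairwise error on a fixed instance in terms of a specially chosen biased gap, with two cases according to whether the prior outweighs the true gap. It then applies Markov's inequality to the number of arms that overtake $i_*$. Finally, it integrates the exponential of the biased gap against the prior, by completing squares in two variables.

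Our proof of Theorem~\ref{thm:main} uses none of these steps. The averaging over the prior is done by the identity \eqref{eq:average} below, which does not require the distribution of the posterior means. The one step that we add is the coupling in Lemma~\ref{lem:adaptive}. It involves no calculation, and it is needed only when the reward variances differ.

\subsection{Proof of Theorem~\ref{thm:main}}

We call two arms $i\neq j$ \emph{inverted} if $(\mu_i-\mu_j)(\bar\mu_i-\bar\mu_j)\leq0$. We bound the probability of an inversion first for fixed sample sizes, and then within \BE{}. We use the standard tail bound $\prob{Z\geq z}\leq\frac12e^{-z^2/2}$ for $Z\sim\cN(0,1)$ and $z\geq0$, which follows by integrating $e^{-(z+u)^2/2}\leq e^{-z^2/2}e^{-u^2/2}$ over $u\geq0$.

\begin{lemma}\label{lem:fixed}
Suppose that arms $i\neq j$ are pulled fixed positive numbers of times, and that both posterior variances are at most $\eps^2\s_0^2$. Then they are inverted with probability at most $\eps w_{ij}/2$.
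\end{lemma}

\begin{proof}
The gap $\Delta=\mu_i-\mu_j$ has prior $\cN(\nu_i-\nu_j,2\s_0^2)$, with density $f$. Given the samples $X$, it has posterior $\cN(\bar\Delta,s^2)$, with density $f(\cdot\mid X)$. Here $\bar\Delta=\bar\mu_i-\bar\mu_j$ is almost surely nonzero, and $s^2=\bar\s_i^2+\bar\s_j^2\leq2\eps^2\s_0^2$ is a constant. By the tail bound,
\begin{equation}\label{eq:tail}
  \prob{\Delta\bar\Delta\leq0\mid X}
  \leq\frac12\exp\left(-\frac{\bar\Delta^2}{2s^2}\right)
  =s\sqrt{\frac{\pi}{2}}\,f(0\mid X)
  \leq\eps\s_0\sqrt{\pi}\,f(0\mid X).
\end{equation}
By the law of total probability, $u\mapsto\E{f(u\mid X)}$ is a density of $\Delta$. It is continuous by bounded convergence, so it equals $f$ everywhere. In particular,
\begin{equation}\label{eq:average}
  \E{f(0\mid X)}=f(0)=\frac{w_{ij}}{2\s_0\sqrt{\pi}}.
\end{equation}
Now take expectations in \eqref{eq:tail}.
\end{proof}

In \BE{}, the sample sizes depend on $S_r$, and conditioning on $S_r$ would change the law of $(\mu_i,\mu_j)$. We condition on the other arms instead. Let $A_{r,i,j}$ be the event that $i,j\in S_r$ and that these two arms are inverted in round $r$.

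\begin{lemma}\label{lem:adaptive}
For all $r\in[R]$ and $i\neq j$, we have $\prob{A_{r,i,j}}\leq\eps w_{ij}/2$.
\end{lemma}

\begin{proof}
Consider a \emph{protected run} of the algorithm on the same rewards, with active sets $T_1=[K],T_2,\dots,T_R$. For $q<R$, the set $T_{q+1}$ consists of $i$, $j$, and the $\lceil K/2^q\rceil-2\geq0$ highest-ranked arms of $T_q\setminus\{i,j\}$.

If $S_q=T_q$ and $i,j\in S_{q+1}$, then $S_{q+1}=T_{q+1}$. So when $i,j\in S_r$, both runs take the same samples in rounds $1,\dots,r$. Hence $A_{r,i,j}$ implies that $i$ and $j$ are inverted in round $r$ of the protected run.

The sets $T_q$ are functions of $(D_k)_{k\neq i,j}$. Conditioning on these variables fixes the sample sizes of the protected run and leaves the law of $(D_i,D_j)$ unchanged. By \eqref{eq:variance} and Lemma~\ref{lem:fixed}, the inversion in that run has conditional probability at most $\eps w_{ij}/2$.
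\end{proof}

If $J\neq i_*$, then $i_*$ and $J$ are inverted in the round that eliminates $i_*$. Therefore,
\[
  \prob{J\neq i_*}\leq\sum_{r\in[R]}\sum_{i<j}\prob{A_{r,i,j}}\leq\frac{R\,\eps}{2}\sum_{i<j}w_{ij}.
\]
The two values of $\eps$ in \eqref{eq:variance} give the factors $R/2$ and $R/\sqrt2$. Both are at most $2\log_2K$, because $R\leq\log_2K+1\leq2\log_2K$. This proves Theorem~\ref{thm:main}. \qed

\section{Extensions}\label{sec:extensions}

We record two consequences of the argument, which are proved in Appendix~\ref{app:extensions}. The first combines Lemma~\ref{lem:adaptive} with the observation of \citet{karnin13} that an early elimination of the best arm requires many wrong comparisons. It replaces the leading factor $2\log_2K$ by a constant.

\begin{corollary}\label{cor:nolog}
With $\eps$ as in \eqref{eq:variance}, \BE{} satisfies $\prob{J\neq i_*}\leq\frac32\,\eps\sum_{i<j}w_{ij}$.
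\end{corollary}

The second concerns \BEtwo{}, which allocates samples as \BE{} does but computes each posterior mean from all samples taken so far.

\begin{corollary}\label{cor:reuse}
The bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:nolog} also hold for \BEtwo{}.
\end{corollary}

\section{Conclusion}

The error bound for Bayesian elimination is a sum, over pairs of arms, of the posterior width times the prior density of a tie. Writing each term in this way removes the integration over instances, and protecting the pair from elimination removes the adaptivity. The resulting proof works whether or not old observations are discarded.

\appendix

\section{Allocations That Round to Zero}\label{app:rounding}

Let $K=2$, $\nu_1=\nu_2=0$, $\s_0=\s_2=1$, and $\s_1^2=1/n$. Then $n_1([2])=n/(n+1)<1$, so arm $1$ is never pulled and $\mu_1$ is independent of $(J,\mu_2)$. With $\Phi$ the standard normal distribution function,
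\[
  \prob{J\neq i_*}\geq\E{\min\{\Phi(\mu_2),1-\Phi(\mu_2)\}}=\frac14,
\]
while $\rho\to0$ as $n\to\infty$. So once rounding is taken into account, the condition $n_k([K])\geq1$ of Section~\ref{sec:algorithm} cannot be dropped.

\section{Proofs of Section~\ref{sec:extensions}}\label{app:extensions}

\begin{proof}[Proof of Corollary~\ref{cor:nolog}]
If $i_*$ is eliminated in round $r$, then it is inverted with each of the $\lceil K/2^r\rceil$ survivors. Thus
\[
  \mathbf{1}\{J\neq i_*\}\leq\sum_{r\in[R]}\frac{1}{\lceil K/2^r\rceil}\sum_{i<j}\mathbf{1}\{A_{r,i,j}\}.
\]
Since $K>2^{R-1}$, the weights $1/\lceil K/2^r\rceil$ sum to at most $1+\sum_{r=1}^{R-1}2^{r+1-R}<3$. Take expectations and apply Lemma~\ref{lem:adaptive}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reuse}]
In the proof of Lemma~\ref{lem:adaptive}, let the protected run also use all samples taken so far. When $i,j\in S_r$, induction on the rounds again shows that both runs take the same samples in rounds $1,\dots,r$. The sets $T_q$ are still functions of $(D_k)_{k\neq i,j}$. Given these variables, each arm $k\in\{i,j\}$ has the fixed total sample size $\sum_{q\leq r}\lfloor n_k(T_q)\rfloor$ after round $r$. Additional samples only lower the posterior variance, so \eqref{eq:variance} holds and Lemma~\ref{lem:fixed} applies. This gives Lemma~\ref{lem:adaptive} for \BEtwo{}, and both bounds follow from it as before.
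\end{proof}

\end{document}
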